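\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vX}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{\bf The Optimal Approximation Ratio of Multi-Agent Submodular Maximization on Every Network}
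\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $N$ agents must select one policy from a private set so as to maximize a common monotone submodular utility. On connected undirected networks, distributed continuous greedy algorithms approach the ratio $1-1/\e$. We ask for the best ratio that any algorithm can guarantee for a given team on a given network, when messages may be dropped and the agents disclose only a vanishing fraction of their policies. We show that for every directed network this ratio is the value of an explicit linear program. A dual solution yields a maximum consensus algorithm that comes arbitrarily close to this value. A primal solution yields instances on which no algorithm does better. For two agents the optimal ratio is exactly $(1+1/\e)/2\approx0.684$. On a one-way path it is exactly $N/(2N-1)$. On a strongly connected network with $N\ge2$ it lies strictly between $1-1/\e$ and $1-(1-1/N)^N$. On an arbitrary network it is of order $1/\sqrt w$, where $w$ is the largest number of agents none of which can reach another.
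\end{abstract}

\section{Introduction}
Sensor placement, coverage and monitoring tasks often require each member of a team to pick one location or trajectory from a large set that only this member knows. With $\cP_i$ denoting the policy set of agent $i$, such tasks take the form
\begin{align}\label{eq:problem}
\OPT=\max\{f(\cS)\,:\,|\cS\cap\cP_i|\le1,\ i=1,\dots,N\},
\end{align}
where $f$ is monotone and submodular. The team is typically small and the policy sets are large, so the agents cannot exchange their sets in full.

The sequential greedy algorithm solves~\eqref{eq:problem} within a factor $1/2$~\cite{FNW}, and the continuous greedy algorithm within $1-1/\e$~\cite{CCPV}. The latter was decentralized over connected undirected graphs by Robey et al.~\cite{Robey} using average consensus, and by Rezazadeh and Kia~\cite{RK} using maximum consensus; see~\cite{Zhang} for an online version. Rezazadeh and Kia leave the effect of message dropout as an open direction. The constant $1-1/\e$ is known to be optimal only in the limit of infinitely many agents. For $N$ agents with identical policy sets the greedy algorithm achieves $1-(1-1/N)^N$, and the classical hardness constructions stop at that value~\cite{NW,MV}. To our knowledge, the optimal ratio for agents with different policy sets was open even for two agents joined by a reliable link.

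Networks that are not strongly connected have mostly been studied through greedy rules, whose performance is bounded in terms of graph parameters~\cite{GS,GAHM}. Results about arbitrary algorithms are available in special cases. Huang et al.~\cite{HKMY} prove a hardness bound of $N/(2N-1)$ for partition matroids in the streaming model and give a streaming algorithm with ratio close to $1/2$. The value $N/(2N-1)$ also appears in~\cite{GKHM}, in a model where agents can pass elements on for later agents to select. Feldman et al.~\cite{FNSZ} find the tight ratio $2/3$ for two players with one-way communication under a cardinality constraint. Fujii~\cite{Fujii} finds the order $1/\sqrt N$ for Bayesian teams that do not communicate.

In this paper we determine the optimal ratio for every team size and every network. Let $m$ bound the number of policies per agent. We associate with each network a linear program with value $\rho$. The ratio $\rho-\epsilon$ is achievable by disclosing $O(\log m)$ policies, whereas $\rho+\epsilon$ requires disclosing $\Omega(m)$ policies (Theorem~\ref{thm:main}). We then analyze the program and obtain the following values (Theorems~\ref{thm:two}--\ref{thm:width}).
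\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|}\hline
Network & Optimal ratio\\\hline
Two agents, two-way link & $\rho=(1+1/\e)/2$\\
One-way path & $\rho=N/(2N-1)$\\
Strongly connected, $N\ge2$ & $1-1/\e+\Omega(N^{-2})\le\rho<1-(1-1/N)^N$\\
No links & $\rho=(1-o(1))\sqrt{2/N}$\\
Any network of width $w$ & $(1-o(1))/\sqrt w\le\rho\le\sqrt{2/w}$\\\hline
\end{tabular}
\end{center}
The constants in our algorithm depend on the network and on $\epsilon$, and they grow at least exponentially with $N$. For a fixed team, the local computation is nearly linear in $m$.

Several ideas come from earlier work. Hard instances that hide one good element per part among interchangeable ones are used in~\cite{HKMY}, following~\cite{NW}; see also~\cite{Vondrak}. Surrogate objectives designed by linear programming appear in~\cite{FW,PCM}, and the transfer of such certificates to no-regret learning is the theme of~\cite{Roughgarden}. The aim of extracting both an algorithm and a matching hardness result from one program follows Raghavendra~\cite{Raghavendra}. Our contribution is to identify a program for which the two sides meet on every network, and to solve or bound it in the cases above.

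Sections~\ref{sec:notation} and~\ref{sec:sub} contain notation and background, and Section~\ref{sec:problem} defines the model. Section~\ref{sec:main} presents the algorithm and the results, which Section~\ref{sec:numerical} illustrates. Proofs are in Appendix A, and two auxiliary lemmas are in Appendix B.

\section{Notation}\label{sec:notation}
The set of agents is $\cA=\{1,\dots,N\}$, and $\mathbb N=\{0,1,\dots\}$. Vectors are bold: $\ve_i$ is the $i$th unit vector, $\one$ is the all-ones vector, and $\one_\cB$ is the indicator vector of $\cB$. We write $|\vx|=\sum_ix_i$ and $y_+=\max\{y,0\}$. The bracket $[\,\cdot\,]$ around a statement equals $1$ if the statement is true and $0$ otherwise. For a directed graph $\cG$ on $\cA$, $d(\cG)$ is the largest finite distance. The \emph{width} of $\cG$ is the largest number of agents none of which has a directed path to another.

\section{Submodular Functions}\label{sec:sub}
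For $f:2^\cP\to\mathbb R$, put $\Delta_f(p|\cS)=f(\cS\cup\{p\})-f(\cS)$. All utilities are normalized, monotone and submodular. That is, $f(\emptyset)=0$, and $\Delta_f(p|\cS)$ is nonnegative and nonincreasing in $\cS$.

Suppose that each agent has one \emph{special} policy and many interchangeable \emph{ordinary} ones. A set of policies is then described by a pair $(\vx,\cK)$. Here $x_i$ counts the ordinary policies of agent $i$ in the set, and $\cK$ lists the agents whose special policy is present. Let $\cZ=\mathbb N^N\times2^\cA$ and $\cZ_R=\{0,\dots,R\}^N\times2^\cA$, viewed as subsets of $\mathbb N^{2N}$ with the coordinatewise order. A function $\varphi$ on $\cZ$ or $\cZ_R$ has the increments
\begin{align*}
D_i\varphi(\vx,\cK)&=\varphi(\vx+\ve_i,\cK)-\varphi(\vx,\cK),\\
D_i^\star\varphi(\vx,\cK)&=\varphi(\vx,\cK\cup\{i\})-\varphi(\vx,\cK),\qquad i\notin\cK.
\end{align*}
We call $\varphi$ a \emph{profile} if $\varphi(\zero,\emptyset)=0$ and every increment is nonnegative and nonincreasing where it is defined. The set function described by a profile is normalized, monotone and submodular. We call $H\ge0$ a \emph{residual} if $H(\zero,\emptyset)-H$ is a profile.

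We also need the regret bound for exponential weights.

\begin{thm}[{\cite[Theorem 2.2]{CBL}}]\label{thm:hedge}
Let $u^1,\dots,u^T$ be functions from a set of at most $m$ elements to $[-1,1]$. Let $\eta=\sqrt{2\ln m/T}$, and let $\pi^t$ be the distribution with $\pi^t(p)\propto\exp(\eta\sum_{s<t}u^s(p))$. Then, for every element $o$,
\[
\frac1T\sum_{t=1}^T\Big(\sum_p\pi^t(p)u^t(p)-u^t(o)\Big)\ge-\eta.
\]
\end{thm}

\section{Problem Statement}\label{sec:problem}
The policy sets $\cP_i$ are disjoint and nonempty, with $|\cP_i|\le m$ and $m\ge2$. Initially only agent $i$ holds the descriptions of the policies in $\cP_i$. An agent can ask a value oracle for $f(\cS)$ whenever it holds the descriptions of all policies in $\cS$. A policy is \emph{disclosed} if its description is passed to another agent.

The \emph{view} $\cV_i\ni i$ is the set of agents whose policies can be passed to agent $i$. We write $\cV=(\cV_1,\dots,\cV_N)$. There are two main examples.
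\begin{itemize}
\item \emph{Networks with message dropout.} An adversary drops messages at will, except that every link of a directed graph $\cG$ must deliver infinitely often. Other links may never deliver. Agents relay what they receive, so $\cV_i$ consists of $i$ and the agents with a directed path to $i$ in $\cG$. The connected undirected networks of~\cite{Robey,RK} have \emph{complete views}, $\cV_i=\cA$.
\item \emph{Networks without relaying.} If an agent may not forward the policies of others, then $\cV_i$ consists of $i$ and its in-neighbors. Every $\cV$ arises in this way.
\end{itemize}

An algorithm may depend on $\cV$ and $m$, and it may use a random seed shared in advance. At the end, each agent outputs at most one of its own policies. The algorithm has \emph{ratio} $\alpha$ if the expected utility of the output is at least $\alpha\,\OPT$ on every instance. Our goal is the best ratio achievable while disclosing $o(m)$ policies.

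\section{An optimal distributed algorithm for every network}\label{sec:main}

\subsection{The linear program}
Call a profile \emph{$\cV$-blind} if
\begin{align}\label{eq:blind}
\varphi(\vx,\{i\})=\varphi(\vx+\ve_i,\emptyset)\qquad\text{for all $i\in\cA$ and all $\vx$ supported on $\cV_i$,}
\end{align}
whenever both sides are defined. In words, agent $i$ cannot recognize its special policy by testing it against ordinary policies from its view. Define
\begin{align}\label{eq:lp}
\rho(\cV)=\inf\big\{\varphi(\one,\emptyset)\,:\,\varphi\text{ is a $\cV$-blind profile on }\cZ,\ \varphi(\zero,\cA)=1\big\}.
\end{align}
All constraints are linear in $\varphi$. The function that equals $1$ everywhere except at the origin is feasible. We write $\rho(\cG)$ when the views come from a network $\cG$ with relaying, and $\rho_N$ for $N$ agents with complete views.

For $R\ge1$, let $\rho^{(R)}(\cV)$ be the value of the finite linear program obtained by replacing $\cZ$ with $\cZ_R$. The next lemma shows that $\rho(\cV)$ can be computed to any accuracy.

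\begin{lem}\label{lem:finite}
We have $\rho^{(R)}(\cV)\le\rho(\cV)\le\rho^{(R)}(\cV)+N/R$. The upper bound is witnessed by a feasible profile $\varphi\le1$ that equals $1$ whenever $x_i+[i\in\cK]\ge R$ for some $i$.
\end{lem}

Let $\cX_i$ be the set of vectors $\vx\in\{0,\dots,R\}^N$ that are supported on $\cV_i$ and have $x_i<R$.

\begin{lem}\label{lem:dual}
There are real weights $\lambda_i(\vx)$, for $i\in\cA$ and $\vx\in\cX_i$, such that every profile $\varphi$ on $\cZ_R$, blind or not, satisfies
\begin{align}\label{eq:dual}
\varphi(\one,\emptyset)\ge\rho^{(R)}(\cV)\,\varphi(\zero,\cA)+\sum_{i\in\cA}\sum_{\vx\in\cX_i}\lambda_i(\vx)\big(D_i\varphi(\vx,\emptyset)-D_i^\star\varphi(\vx,\emptyset)\big).
\end{align}
\end{lem}

The weights do not depend on $f$, on the policy sets, or on $m$. They are computed once, before deployment.

\subsection{Design and analysis of the distributed algorithm}
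The algorithm rests on a second reading of a profile. Regard an ordinary policy of agent $i$ as a random sample from a distribution chosen by that agent. Regard its special policy as its part of an optimal solution. Expected utilities then form a profile, and the $i$th term of the sum in~\eqref{eq:dual} compares the agent's distribution with one fixed policy. This comparison involves only samples from the agent's own view. The agent can therefore make its term almost nonnegative by no-regret learning, whatever the other agents do.

Fix $\epsilon\in(0,1)$ and $R=\lceil2N/\epsilon\rceil$, and set
\[
\Lambda_i=\sum_{\vx\in\cX_i}|\lambda_i(\vx)|,\qquad
\Lambda=1+\sum_i\Lambda_i,\qquad
T=\Big\lceil\frac{8\Lambda^2\ln m}{\epsilon^2}\Big\rceil,\qquad
\eta=\sqrt{\frac{2\ln m}{T}}.
\]
In step $t$, each agent $j$ draws policies $s^t_{j,1},\dots,s^t_{j,R}$. Write $\cS^t(\vx)=\{s^t_{j,k}:j\in\cA,\ k\le x_j\}$. Agent $i$ gives each $p\in\cP_i$ the score
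\begin{align}\label{eq:score}
u_i^t(p)=\sum_{\vx\in\cX_i}\lambda_i(\vx)\,\Delta_f\big(p\,|\,\cS^t(\vx)\big).
\end{align}
Scores are bounded in absolute value by $L_i=\Lambda_i\max_{p\in\cP_i}f(\{p\})$, which agent $i$ can compute alone.

Samples travel by maximum consensus, as in~\cite{RK}. Agent $i$ keeps a set $\cF_i$ of records. In every communication round it broadcasts $\cF_i$ and replaces it by its union with the sets received, which is the maximum of their indicator vectors. Without relaying, it broadcasts only its own records. This exchange runs in the background of Algorithm~\ref{alg:main}.

\begin{algorithm}[t]
\caption{Local procedure of agent $i$. The index $\tau$ is shared and uniform on $\{1,\dots,T\}$.}\label{alg:main}
\begin{algorithmic}[1]
\State $\cF_i\gets\emptyset$
\For{$t=1,\dots,T$}
\State Set $\pi_i^t(p)\propto\exp\big(\eta\sum_{s<t}u_i^s(p)/L_i\big)$ for $p\in\cP_i$ (uniform if $L_i=0$).
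\State Draw $s^t_{i,1},\dots,s^t_{i,R}$ independently from $\pi_i^t$.
\State Add the record $(i,t,s^t_{i,1},\dots,s^t_{i,R})$ to $\cF_i$.
\State Wait until $\cF_i$ contains the step-$t$ record of every $j\in\cV_i$.
\State Compute $u_i^t$ from~\eqref{eq:score}.
\EndFor
\State Output $s^\tau_{i,1}$.
\end{algorithmic}
\end{algorithm}

\begin{thm}[Optimal ratio]\label{thm:main}
For every $N$ and every $\cV$, the following hold.
\begin{itemize}
\item[(a)] Algorithm~\ref{alg:main} has ratio $\rho(\cV)-\epsilon$. Each agent discloses $O(\log m)$ policies and makes $O(m\log m)$ oracle calls, with constants that depend only on $\cV$ and $\epsilon$.
\item[(b)] An algorithm that discloses at most $C$ policies in total has ratio at most $\rho(\cV)+(C+N)/m$. This holds even if computation, oracle calls and all other messages are unlimited.
\end{itemize}
\end{thm}

\begin{rem}[Message dropout]\rm
Once the agents' coins are fixed, the output does not depend on which messages are dropped. Only the completion time does. If every link of $\cG$ delivers at least once in any $B$ consecutive rounds, each step takes at most $B\,d(\cG)$ rounds. On a strongly connected network the shared index $\tau$ is unnecessary, since all agents see all records and can select the best step.
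\end{rem}

For complete views, the threshold is the same under two other cost measures. In particular, it also governs the centralized problem.

\begin{prop}\label{prop:cost}
Fix $N\ge2$ and $\epsilon>0$. A centralized algorithm with ratio $\rho_N+\epsilon$ needs $\Omega(m^2)$ oracle calls. A distributed algorithm with this ratio needs $\Omega(m)$ bits of communication, even if the utility is given by a public formula and only the sets $\cP_i$ are private.
\end{prop}

\subsection{The value of the linear program}
For two agents, the classical results leave the interval $[1-1/\e,\,3/4]$. The answer is neither endpoint.

\begin{thm}[Two agents]\label{thm:two}
$\rho_2=\frac12\big(1+\frac1\e\big)$.
\end{thm}

The next result gives the exact cost of an agent whose incoming messages are all dropped.

\begin{thm}[An agent that only transmits]\label{thm:leader}
Suppose that $N\ge2$, that $\cV_1=\{1\}$, and that $1\in\cV_i$ for all $i$. Let $\cV'$ be obtained by deleting agent $1$, and put $r=1-\rho(\cV')$. Then
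\begin{align}\label{eq:leader}
1-\rho(\cV)=\sup_{L\in\{1,2,\dots\}}\frac{(L-1)\big(2+(L-2)r\big)}{L(L+1)}.
\end{align}
In particular, the path $1\to2\to\dots\to N$ has $\rho=N/(2N-1)$.
\end{thm}

The upper bound for the path is essentially that of~\cite{HKMY}. The matching algorithm and the recursion are new.

\begin{thm}[Strongly connected networks]\label{thm:strong}
For every $N\ge2$,
\[
1-\frac1{\e+1/(5N^2)}\le\rho_N<1-\Big(1-\frac1N\Big)^N.
\]
\end{thm}

Thus every finite team on a connected undirected network can exceed the limiting guarantee $1-1/\e$ of~\cite{Robey,RK}. Also, for every $N\ge2$, agents with different policy sets are strictly harder to coordinate than identical agents.

\begin{thm}[Arbitrary networks]\label{thm:width}
Every directed graph $\cG$ of width $w$ satisfies
\[
\frac1{\sqrt w+O(w^{1/4})}\le\rho(\cG)\le\sqrt{\frac2w},
\]
with an absolute implied constant. If $\cG$ has no links, then $\rho(\cG)=(1-O(N^{-1/4}))\sqrt{2/N}$.
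\end{thm}

\section{Numerical Example}\label{sec:numerical}
The numbers in this section are evaluations of the formulas in this paper. Table~\ref{tab:hard} shows part of the worst utility for two agents, which is given in full by~\eqref{eq:hstar}. Every single policy is worth $1/2$. Every pair with one policy from each agent is worth $0.684$, except for the pair of special policies, which is worth $1$.

\begin{table}[h]
\centering
\begin{tabular}{|c|ccc|}\hline
&$x_2=0$&$x_2=1$&$x_2=2$\\\hline
$x_1=0$&0&0.500&0.816\\
$x_1=1$&0.500&0.684&0.868\\
$x_1=2$&0.816&0.868&0.920\\\hline
\end{tabular}
\caption{Values $\varphi(\vx,\emptyset)$ of the extremal two-agent profile.}\label{tab:hard}
\end{table}

If one direction of the link fails, the optimal ratio falls from $0.684$ to $2/3$. If instead a third agent joins the pair and can transmit but not receive, the supremum in~\eqref{eq:leader} is attained at $L=4$. The optimal ratio is then $(11+3/\e)/20\approx0.605$. On the five-agent ring used in~\cite{RK}, the optimal worst-case ratio lies between $0.633$ and $0.673$. It does not change as long as the surviving links keep the ring strongly connected. It becomes $5/9$ when only a one-way path survives.

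\section{Conclusion}
For every team and every network, the best ratio achievable without disclosing a constant fraction of the policies is the value of the linear program~\eqref{eq:lp}. Exponential weights combined with maximum consensus comes arbitrarily close to it. Three questions remain open. We have no closed form for $\rho_N$ when $N\ge3$, and we only know that its excess over $1-1/\e$ lies between the orders $N^{-2}$ and $N^{-1}$. We do not know whether $\rho(\cV)-\epsilon$ can always be achieved in time polynomial in $N$. Finally, our agents must know the views in advance, although they need not know which individual messages will be dropped.

\appendix
\section*{Appendix A: Proof of the Results in Section~\ref{sec:main}}
By Lemma~\ref{lem:closure}, replacing a feasible $\varphi$ with $\min\{\varphi,1\}$ preserves feasibility, and it does not increase the objective. We may therefore assume $\varphi\le1$ when convenient. In that case $H=1-\varphi$ is a residual, and $H(\vx,\cA)=0$ for all $\vx$.

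\begin{proof}[Proof of Lemma~\ref{lem:finite}]
Restricting a feasible profile to $\cZ_R$ gives the first inequality. For the second, let $\varphi\le1$ be optimal on $\cZ_R$. Write $\vx\wedge R$ for $\vx$ with its entries capped at $R$, and define on $\cZ$
\[
H(\vx,\cK)=\big(1-\varphi(\vx\wedge R,\cK)\big)\prod_{i\in\cA}\Big(1-\frac{x_i+[i\in\cK]}R\Big)_+.
\]
Each factor is a residual, so $H$ is a residual by Lemma~\ref{lem:closure}. Also $H(\zero,\emptyset)=1$ and $H(\zero,\cA)=0$.

Let $\vx$ be supported on $\cV_i$. If some $x_j\ge R$, then $H(\vx,\{i\})$ and $H(\vx+\ve_i,\emptyset)$ both vanish. Otherwise they agree factor by factor. Hence $1-H$ is feasible in~\eqref{eq:lp}, and it equals $1$ where claimed. Its objective is $1-(1-\rho^{(R)})(1-1/R)^N\le\rho^{(R)}+N/R$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
The profiles on $\cZ_R$ form a polyhedral cone. The finite program minimizes $\varphi(\one,\emptyset)$ over this cone subject to $\varphi(\zero,\cA)=1$ and to $D_i\varphi(\vx,\emptyset)=D_i^\star\varphi(\vx,\emptyset)$ for $\vx\in\cX_i$. It is feasible and bounded below. By strong duality, there are multipliers $\mu$ and $\lambda_i(\vx)$ for which
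\[
\mu+\Big(\varphi(\one,\emptyset)-\mu\,\varphi(\zero,\cA)-\sum_{i,\vx}\lambda_i(\vx)\big(D_i\varphi(\vx,\emptyset)-D^\star_i\varphi(\vx,\emptyset)\big)\Big)
\]
has minimum $\rho^{(R)}$ over the cone. A linear function that is bounded below on a cone has minimum $0$ there. So $\mu=\rho^{(R)}$, and~\eqref{eq:dual} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Let $\{o_1,\dots,o_N\}$, with $o_i\in\cP_i$, be optimal for~\eqref{eq:problem}, and let $\mathcal O_\cK=\{o_i:i\in\cK\}$. Define on $\cZ_R$
\[
\varphi(\vx,\cK)=\frac1T\sum_{t=1}^T\E f\big(\cS^t(\vx)\cup\mathcal O_\cK\big).
\]
The distributions $\pi_j^t$ are determined by the samples of earlier steps. Given those samples, all samples of step $t$ are independent. Therefore
\begin{align*}
D_i\varphi(\vx,\cK)&=\frac1T\sum_t\E\sum_{p\in\cP_i}\pi_i^t(p)\,\Delta_f\big(p\,|\,\cS^t(\vx)\cup\mathcal O_\cK\big),\\
D_i^\star\varphi(\vx,\cK)&=\frac1T\sum_t\E\,\Delta_f\big(o_i\,|\,\cS^t(\vx)\cup\mathcal O_\cK\big).
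\end{align*}
Both are nonnegative and nonincreasing, so $\varphi$ is a profile. Moreover $\varphi(\zero,\cA)=\OPT$, and $\varphi(\one,\emptyset)$ is the expected utility of the output.

By~\eqref{eq:score}, the $i$th term of the sum in~\eqref{eq:dual} equals
\[
\E\,\frac1T\sum_t\Big(\sum_p\pi_i^t(p)u_i^t(p)-u_i^t(o_i)\Big).
\]
It is zero if $L_i=0$. Otherwise we apply Theorem~\ref{thm:hedge} to each realization of the functions $u_i^t/L_i$. In both cases the term is at least $-\eta L_i\ge-\eta\Lambda_i\OPT$. Lemmas~\ref{lem:dual} and~\ref{lem:finite} now give
\[
\varphi(\one,\emptyset)\ge\big(\rho(\cV)-N/R-\eta\Lambda\big)\OPT\ge(\rho(\cV)-\epsilon)\OPT.
\]
Each agent discloses at most $RT$ policies and makes $O(mT(R+1)^N)$ oracle calls.

(b) Let $|\cP_i|=m$, and let $\varphi\le1$ be optimal on $\cZ_m$, so that $\varphi(\one,\emptyset)\le\rho(\cV)$. Choose a special policy $o_i\in\cP_i$ uniformly and independently for each $i$. Let $f$ be the utility described by $\varphi$ with these special policies. It has $\OPT=1$. Let $f_0$ be the utility obtained by treating all policies as ordinary.

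Fix all coins of the algorithm and run it on $f_0$. At most $C+N$ policies are disclosed or output in this run, and they do not depend on the $o_i$. With probability at least $1-(C+N)/m$, none of them is special.

On this event, consider any set that agent $i$ queries in the run. It consists of policies of agents in $\cV_i$, and it contains no special policy except possibly $o_i$. By~\eqref{eq:blind}, $f$ and $f_0$ agree on it. By induction over the queries, the run on $f$ is identical to the run on $f_0$. Its output is ordinary and has utility at most $\varphi(\one,\emptyset)$. Off the event, the utility is at most $1$. Averaging over the coins, some choice of the $o_i$ gives expected utility at most $\rho(\cV)+(C+N)/m$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cost}]
For oracle calls, build $f$ and $f_0$ as above from the profile of Lemma~\ref{lem:finite} with $R=\lceil2N/\epsilon\rceil$. Both equal $1$ on any set with at least $R$ policies of one agent. On any other set they agree unless the set contains two special policies. For a fixed set this has probability at most $N^2R^2/m^2$. Count the output as one more query and compare the two runs as before. An algorithm with $Q$ queries then has ratio at most $\rho_N+\epsilon/2+(Q+1)N^2R^2/m^2$.

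For bits, we use the following result of~\cite{BJKS}. Suppose that $N$ players hold subsets of $\{1,\dots,M\}$ that are either pairwise disjoint, or have one element common to all and are otherwise disjoint. Deciding which case holds with bounded error requires $\Omega(M/N^2)$ bits.

Take $M=m-N$. Give agent $i$ one policy labeled by each element of its subset, and one labeled $M+i$. Let $\varphi\le1$ be optimal on $\cZ_m$. The public formula evaluates a set $\cS$ through $\varphi$, treating a policy as special when its label occurs at least twice in $\cS$. By~\eqref{eq:blind}, this is exactly the submodular utility whose special policies are those with the common label, if there is one. In the intersecting case $\OPT=1$, and an output with distinct labels is worth at most $\rho_N$. An algorithm with ratio $\rho_N+\epsilon$ thus outputs a repeated label with probability at least $\epsilon$. In the disjoint case it never does. Running it $O(1/\epsilon)$ times and announcing the outputs decides the problem, with $O(N\log m)$ extra bits per run.
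\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
\emph{Upper bound.} For $i,j\in\mathbb N$, let
\begin{align}\label{eq:hstar}
h^\star(i,j)=\frac1{2\e}\sum_{u\ge1}\frac{(u-i)_+(u-j)_+}{u!}.
\end{align}
Then $h^\star(0,0)=1$, $h^\star(1,0)=1/2$ and $h^\star(1,1)=(1-1/\e)/2$. By Lemma~\ref{lem:closure}, the decrements of $h^\star$ are nonnegative and nonincreasing. We claim that
\begin{align}\label{eq:super}
h^\star(i,j)\ge h^\star(i+1,j)+h^\star(i,j+1),\qquad\text{with equality if }j=0.
\end{align}
By symmetry assume $i\ge j$, and put $\ell(u)=i+j+1-u$. The difference of the two sides, multiplied by $2\e$, is
\begin{align*}
\sum_{u>i}\frac{(u-i)+(u-j)-(u-i)(u-j)}{u!}
=\sum_{u>i}\frac{u\,\ell(u)-\ell(u+1)-ij}{u!}
=j\Big(\frac1{i!}-\sum_{u>i}\frac i{u!}\Big),
\end{align*}
where the last step telescopes. Since $\sum_{u>i}i/u!\le\sum_{u>i}(u-1)/u!=1/i!$, the claim follows.

Set $H(\vx,\emptyset)=h^\star(\vx)$, $H(\vx,\{k\})=h^\star(\vx+\ve_k)$ and $H(\vx,\cA)=0$. The decrements of $H$ in $x_1$ and $x_2$ are nonnegative and nonincreasing. The decrement caused by the special policy of agent $1$ is $h^\star(\vx)-h^\star(\vx+\ve_1)$ at $\cK=\emptyset$, and $h^\star(\vx+\ve_2)$ at $\cK=\{2\}$. Both are nonnegative and nonincreasing in $\vx$, and the first dominates the second by~\eqref{eq:super}. The same holds for agent $2$. So $1-H$ is feasible, with objective $(1+1/\e)/2$.

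\emph{Lower bound.} Take a feasible $\varphi\le1$. After averaging it with its mirror image, we may assume that $h=1-\varphi(\cdot,\emptyset)$ is symmetric. Put
\[
a_i=h(i,0),\qquad c_i=h(i,i+1)=h(i+1,i).
\]
The inequality $\sigma\ge0$ of Lemma~\ref{lem:slack} gives $h(i,1)\le a_i-a_{i+1}$. In particular $a_1\le1/2$. The row $j\mapsto h(i,j)$ is convex. For $i\ge2$, write $j=i-1$ as a convex combination of $0$ and $i+1$, and then of $1$ and $i+1$. This gives
\begin{align}\label{eq:rows}
c_{i-1}\le\frac{2a_i+(i-1)c_i}{i+1},\qquad
c_{i-1}\le\frac{2(a_i-a_{i+1})+(i-2)c_i}{i}.
\end{align}

Let $a_i^\star$ and $c_i^\star$ be the same quantities for $h^\star$, and let $\gamma_i=c^\star_{i-1}/a_i^\star\in(0,1]$ for $i\ge1$. Only terms with $u\ge i+1$ contribute to row $i$ of~\eqref{eq:hstar}. That row is therefore affine on $0\le j\le i+1$, and its slope is $-a^\star_{i+1}$ by~\eqref{eq:super}. Hence $a_i^\star=(i+1+\gamma_{i+1})a^\star_{i+1}$ and $c^\star_{i-1}=(2+\gamma_{i+1})a^\star_{i+1}$. Since $a_1^\star=1/2$ and $a_2^\star=1/(2\e)$, we obtain
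\begin{align}\label{eq:gamma}
\gamma_i=\frac{2+\gamma_{i+1}}{i+1+\gamma_{i+1}},\qquad\gamma_2=\e-2.
\end{align}
This implies $\gamma_{i+2}\le3/(i+3)$, and then $(i-2)\gamma_{i+1}\le(2i-1)/(i+2)<2$ for $i\ge2$.

Return to $h$, and let $E_i=(c_{i-1}-\gamma_ia_i)_+\le1$. Substitute $c_i\le\gamma_{i+1}a_{i+1}+E_{i+1}$ into~\eqref{eq:rows}. The first bound becomes increasing in $a_{i+1}$. The second becomes decreasing in $a_{i+1}$, because $(i-2)\gamma_{i+1}<2$. At $a_{i+1}=a_i/(i+1+\gamma_{i+1})$, the two bounds equal
\[
\gamma_ia_i+\frac{i-1}{i+1}E_{i+1}\qquad\text{and}\qquad\gamma_ia_i+\frac{i-2}{i}E_{i+1},
\]
by~\eqref{eq:gamma}. Use the first bound if $a_{i+1}$ is below this value and the second otherwise. In both cases $E_i\le\frac{i-1}{i+1}E_{i+1}$. As $\prod_{i\ge2}\frac{i-1}{i+1}=0$, we get $E_2=0$, that is, $c_1\le(\e-2)a_2$.

Convexity of row $1$ now gives $2h(1,1)\le a_1+(\e-2)a_2$. Adding $\e-2$ times the inequality $h(1,1)\le a_1-a_2$ yields
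\[
\e\,h(1,1)\le(\e-1)a_1\le(\e-1)/2.
\]
Thus $\varphi(\one,\emptyset)=1-h(1,1)\ge(1+1/\e)/2$.
\end{proof}

Two of the remaining proofs use the convex nonincreasing sequence $\psi_L(y)=\sum_{s\ge y}(L-1-s)_+$, where $L\ge1$ is an integer. It satisfies $\psi_L(0)=L(L-1)/2$, $\psi_L(1)=(L-1)(L-2)/2$, and
\begin{align}\label{eq:psi}
\big((L-y)_+-(L-y-1)_+\big)+\big(\psi_L(y)-\psi_L(y+1)\big)=(L-y)_+.
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:leader}]
Let $F_L$ denote the fraction in~\eqref{eq:leader}, and note that $F_L\to r$ as $L\to\infty$. Primes denote restriction to the agents $2,\dots,N$.

Take a feasible $\varphi'\le1$ for $\cV'$, and put
\[
H(\vx,\cK)=\frac2{L(L+1)}\Big((L-x_1)_+[1\notin\cK]+\psi_L(x_1)\big(1-\varphi'(\vx',\cK')\big)\Big).
\]
This is a residual with $H(\zero,\emptyset)=1$ and $H(\zero,\cA)=0$. The profile $1-H$ satisfies~\eqref{eq:blind} for agent $1$ by~\eqref{eq:psi}, and for the other agents because $\varphi'$ does. As $\varphi'$ approaches optimality, $H(\one,\emptyset)$ approaches $F_L$. So $1-\rho(\cV)\ge\sup_LF_L$.

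Conversely, let $\varphi\le1$ be feasible for $\cV$, and let $H=1-\varphi$. Put $a(y)=H(y\ve_1,\emptyset)$ and $b(y)=H(y\ve_1,\cA')$. Since $H(\cdot,\cA)=0$,
\[
b(y)=D_1^\star\varphi(y\ve_1,\cA')\le D_1^\star\varphi(y\ve_1,\emptyset)=a(y)-a(y+1).
\]
Hence $\sum_yb(y)\le1$ and $a(1)\le1-b(0)$.

Agent $1$ is in every view, so $(\vx',\cK')\mapsto\varphi(\ve_1+\vx',\cK')-\varphi(\ve_1,\emptyset)$ is a $\cV'$-blind profile. Its value at $(\zero,\cA')$ is $a(1)-b(1)$. By scaling, its value at $(\one,\emptyset)$ is at least $(1-r)(a(1)-b(1))$. Therefore
\[
H(\one,\emptyset)\le r\,a(1)+(1-r)b(1)\le r-r\,b(0)+(1-r)b(1).
\]
The sequence $b$ is nonnegative, convex and summable. Summing its second differences twice gives
\[
b(y)=\sum_{L\ge1}\theta_L\,\frac{2(L-y)_+}{L(L+1)},\qquad\theta_L\ge0,\qquad\sum_L\theta_L=\sum_yb(y)\le1.
\]
Substituting, $H(\one,\emptyset)\le r+\sum_L\theta_L(F_L-r)\le\sup_LF_L$. This proves~\eqref{eq:leader}.

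For the path we use induction, starting from $\rho=1$ for one agent. If $n$ agents follow agent $1$, then $r=(n-1)/(2n-1)$, and
\[
F_L-r=\frac{2(L-n)}{(2n-1)L(L+1)}\le\frac1{(2n-1)(2n+1)}.
\]
The inequality is equivalent to $(L-2n)(L-2n-1)\ge0$, so it holds for all integers $L\ge1$ and is tight at $L=2n$. Thus $1-\rho=n/(2n+1)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
\emph{Lower bound.} Take a feasible $\varphi\le1$, with $h$, $\mu_i$, $\kappa_i$ and $\sigma$ as in Lemma~\ref{lem:slack}. For $t\in[0,1]$, let $\vX\in\{0,1\}^N$ have independent entries with mean $t$. Let $\vX^i$ be $\vX$ with its $i$th entry set to zero. Put $g(t)=\E h(\vX)$, so that $g(0)=1$ and $g(1)=1-\varphi(\one,\emptyset)$. Since $\E\mu_i(\vX)=\E\mu_i(\vX^i)-t\,\E\kappa_i(\vX^i)$, we have
\[
-g'(t)=\sum_i\E\mu_i(\vX^i)=g(t)+\E\sigma(\vX)+t\sum_i\E\kappa_i(\vX^i).
\]
In particular, some $i$ has $\E\mu_i(\vX^i)\ge g(t)/N$. For this $i$, write
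\[
\E\sigma(\vX)=(1-t)\,\E\sigma(\vX^i)+t\,\E\sigma(\vX^i+\ve_i).
\]
Applying~\eqref{eq:slack} at $\vX^i$, and then Jensen's inequality, gives
\[
-g'(t)\ge g(t)+\min\{t,1-t\}\,\frac{g(t)^2}{2N^2}.
\]
If $g(1)=0$ we are done. Otherwise $g>0$ on $[0,1]$, and $(\e^{-t}/g)'\ge\e^{-t}\min\{t,1-t\}/(2N^2)$. Integration yields
\[
\frac1{g(1)}\ge\e+\frac{(\sqrt\e-1)^2}{2N^2}\ge\e+\frac1{5N^2}.
\]

\emph{Upper bound.} Let $a=1-1/N$. Define $G(\vx)=(N-|\vx|)!/(N-1)^{N-|\vx|}$ for $\vx\in\{0,1\}^N$, and $G(\vx)=0$ elsewhere. For $\delta\ge0$, put
\[
h(\vx)=a^{|\vx|}+\delta G(\vx),\qquad\mu_i(\vx)=h(\vx)-h(\vx+\ve_i).
\]
Direct substitution gives
\[
\sigma(\vx):=\sum_i\mu_i(\vx)-h(\vx)=(N-1)h(\vx)-\sum_ih(\vx+\ve_i)=\delta(N-1)[\vx=\one]\ge0.
\]
Set $H(\vx,\cK)=h(\vx)-\sum_{i\in\cK}\mu_i(\vx)$ for $\cK\ne\cA$, and $H(\vx,\cA)=0$. The special policy of agent $i$ causes the decrement $\mu_i(\vx)-\sigma(\vx)$ when $\cK=\cA\setminus\{i\}$, and $\mu_i(\vx)$ otherwise. This is nonincreasing in $\cK$.

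The other conditions for a residual concern first differences, and second differences with at least one step in $\vx$. At $\delta=0$ we have $H=(1-|\cK|/N)a^{|\vx|}$. All of these conditions are then strict, apart from those that lie entirely in $\cK=\cA$ and read $0\ge0$ for every $\delta$. Only finitely many conditions depend on $\delta$, because $G$ has finite support. So $H$ is a residual for some $\delta>0$.

The profile $1-H/h(\zero)$ is feasible, since $H(\vx,\{i\})=h(\vx+\ve_i)$. Its objective is
\[
1-\frac{a^N+\delta}{1+\delta N!/(N-1)^N}<1-a^N,
\]
where the inequality is equivalent to $N!<N^N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
\emph{Upper bound.} Let $\cW$ be a set of $w$ agents none of which reaches another, and let $L=\lceil\sqrt{2w}\rceil\ge2$. Consider the residual
\[
H(\vx,\cK)=\sum_{i\in\cW}(L-x_i)_+[i\notin\cK]+\psi_L(0)\prod_{i\in\cW}\frac{\psi_L(x_i)}{\psi_L(0)}.
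\]
The profile $\varphi=(H(\zero,\emptyset)-H)/(wL)$ has $\varphi(\zero,\cA)=1$. For $i\in\cW$, a vector supported on $\cV_i$ vanishes on $\cW\setminus\{i\}$, so~\eqref{eq:blind} follows from~\eqref{eq:psi}. For $i\notin\cW$ it is trivial. The objective is at most
\[
\frac{w+\psi_L(0)}{wL}=\frac1L+\frac{L-1}{2w}\le\sqrt{\frac2w}.
\]

\emph{Lower bound.} Apply Dilworth's theorem to the strongly connected components of $\cG$. It splits $\cA$ into $w$ ordered chains $\mathcal C_1,\dots,\mathcal C_w$ such that each agent has all earlier agents of its chain in view. For a feasible $\varphi$, define
\[
\Gamma(\vz)=\varphi\Big(\sum_cz_c\one_{\mathcal C_c},\emptyset\Big),\qquad\vz\in\mathbb N^w.
\]
The increments of $\Gamma$ are nonnegative and nonincreasing. Put $v=\Gamma(\one)=\varphi(\one,\emptyset)$, $q_c=v-\Gamma(\one-\ve_c)$, and $q=\sum_cq_c$. Diminishing increments give $q\le v$ and $\Gamma(s\one)\le v+sq$ for $s\in\mathbb N$.

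Fix $s\ge1$. For an agent $i$, let $\vx^i$ equal $s$ on $i$ and on the earlier agents of its chain, and $0$ elsewhere. By~\eqref{eq:blind},
\[
D_i^\star\varphi(s\one,\emptyset)\le D_i^\star\varphi(\vx^i,\emptyset)=D_i\varphi(\vx^i,\emptyset)\le\frac{\varphi(\vx^i,\emptyset)-\varphi(\vx^i-s\ve_i,\emptyset)}s.
\]
The right side telescopes along each chain. Since $1\le\varphi(s\one,\emptyset)+\sum_iD_i^\star\varphi(s\one,\emptyset)$, we obtain
\begin{align}\label{eq:w1}
1\le v+sq+\frac1s\sum_c\Gamma(s\ve_c).
\end{align}

Split the chains into $k=\lceil w^{1/4}\rceil$ blocks, each of size at most $n=\lceil w/k\rceil$. For a chain $c$ in a block $\cB$,
\[
\Gamma(s\ve_c)\le\Gamma(\one_\cB)+s\big(\Gamma(\one_\cB)-\Gamma(\one_\cB-\ve_c)\big).
\]
The differences in parentheses sum over $c\in\cB$ to at most $\Gamma(\one_\cB)$. Also $\Gamma(\one_\cB)\le v-\sum_{c\notin\cB}q_c$. Summing over the blocks gives
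\begin{align}\label{eq:w2}
\sum_c\Gamma(s\ve_c)\le(n+s)\big(k(v-q)+q\big).
\end{align}
Take $s=\lceil\sqrt w\rceil$ and substitute~\eqref{eq:w2} into~\eqref{eq:w1}. The coefficients of $q$ and of $v-q$ are both $\sqrt w+O(w^{1/4})$. Hence $1\le(\sqrt w+O(w^{1/4}))v$.

If there are no links, the chains are single agents and $w=N$. Then~\eqref{eq:blind} gives
\[
1\le\Gamma(y\one)+\sum_c\big(\Gamma((y+1)\ve_c)-\Gamma(y\ve_c)\big)\qquad\text{for every }y\in\mathbb N.
\]
Averaging over $y=0,\dots,s-1$ gives~\eqref{eq:w1} with $sq/2$ in place of $sq$. With $s=\lceil\sqrt{2w}\rceil$, both coefficients become $\sqrt{w/2}+O(w^{1/4})$, which matches the upper bound.
\end{proof}

\section*{Appendix B: Auxiliary Results}
\setcounter{section}{2}\setcounter{lem}{0}

\begin{lem}\label{lem:closure}
If $\varphi$ is a profile, then so is $\min\{\varphi,1\}$. Convergent nonnegative combinations and finite products of residuals are residuals. A nonnegative, nonincreasing, convex function of a sum of some of the $2N$ coordinates is a residual.
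\end{lem}
\begin{proof}
Let $\vz$ be a point and $\ve$ a unit step. The increment of $\min\{\varphi,1\}$ is
\[
\min\big\{\varphi(\vz+\ve)-\varphi(\vz),\ (1-\varphi(\vz))_+\big\}.
\]
The decrement of a product $H_1H_2$ is
\[
H_1(\vz)\big(H_2(\vz)-H_2(\vz+\ve)\big)+H_2(\vz+\ve)\big(H_1(\vz)-H_1(\vz+\ve)\big).
\]
Both expressions are nonnegative and nonincreasing in $\vz$. The other claims follow directly from the definition.
\end{proof}

\begin{lem}\label{lem:slack}
Let $\varphi\le1$ be feasible in~\eqref{eq:lp} for complete views. Define
\begin{align*}
h(\vx)&=1-\varphi(\vx,\emptyset),&\mu_i(\vx)&=h(\vx)-h(\vx+\ve_i),\\
\kappa_i(\vx)&=\mu_i(\vx)-\mu_i(\vx+\ve_i),&\sigma(\vx)&=\sum_i\mu_i(\vx)-h(\vx).
\end{align*}
Then $\kappa_i\ge0$, $\sigma\ge0$, and
\begin{align}\label{eq:slack}
\kappa_i(\vx)+\sigma(\vx)+\sigma(\vx+\ve_i)\ge\tfrac12\mu_i(\vx)^2.
\end{align}
\end{lem}
\begin{proof}
Diminishing increments give $\kappa_i\ge0$. By~\eqref{eq:blind}, $\mu_i(\vx)=D_i^\star\varphi(\vx,\emptyset)$. Put
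\[
b_i(\vx)=1-\varphi(\vx,\cA\setminus\{i\})=D_i^\star\varphi(\vx,\cA\setminus\{i\})\le\mu_i(\vx).
\]
Adding the special policies one at a time, with that of agent $i$ last, gives $h\le\sum_{j\ne i}\mu_j+b_i$. Hence
\begin{align}\label{eq:b}
0\le\mu_i-b_i\le\sigma.
\end{align}

The sequence $\beta(y)=b_i(\vx+y\ve_i)$ is nonnegative, nonincreasing and convex. Its sum is at most $\sum_y\mu_i(\vx+y\ve_i)\le1$. Let $\delta=\beta(0)-\beta(1)$. If $\beta(0)>0$, then $\delta>0$ and
\[
1\ge\sum_{y\ge0}(\beta(0)-y\delta)_+\ge\frac{\beta(0)^2}{2\delta}.
\]
So $\delta\ge\beta(0)^2/2$ in all cases. By~\eqref{eq:b}, $\delta\le\kappa_i(\vx)+\sigma(\vx+\ve_i)$. By~\eqref{eq:b} and $\mu_i\le1$, we also have $\beta(0)^2/2\ge\mu_i(\vx)^2/2-\sigma(\vx)$. These three inequalities give~\eqref{eq:slack}.
\end{proof}

\end{document}
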